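\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theo}{Theorem}[section]
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Sharp bounds for the Taylor remainders of the\\ square root matrix function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare the Taylor remainders of the matrix square root, and of any continuous operator monotone function on $[0,\infty)$, with their scalar counterparts. If $A\geq aI$ and $H\geq -aI$ for some $a>0$, then, at every order and in every unitarily invariant norm, the remainder at $A$ with increment $H$ is at most the remainder at $aI$. When the condition on $H$ is weakened to $A+H\geq 0$, we find the exact worst case if the order is odd or $H$ is semidefinite, and we find it up to a factor two otherwise. For semidefinite $H\geq -aI$ we also compute the largest remainder when the spectra of $A$ and $H$ are both prescribed. These results sharpen estimates of Del Moral and Niclas and give higher order versions of an inequality of Ando.
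\end{abstract}

\section{Introduction}

In filtering and in statistics, the square root of a perturbed covariance matrix $B=A+H$ is often replaced by a Taylor polynomial at $A$. The first order remainder is well understood. One has the Lipschitz estimate of van Hemmen and Ando~\cite{hemmen}, and the inequality
\begin{equation}\label{ando}
\Vert f(B)-f(A)\Vert\leq \Vert f(|B-A|)\Vert\qquad (A,B\geq 0)
\end{equation}
for unitarily invariant norms. The latter is due to Birman, Koplienko and Solomyak~\cite{bks} for fractional powers and to Ando~\cite{ando} for nonnegative operator monotone functions; see also~\cite{ricard}. Weighted first order estimates can be found in~\cite{jocic} and in the recent article~\cite{sababheh}.

At higher orders, the norms of the Fr\'echet derivatives of operator monotone functions were studied by Bhatia, Singh and Sinha~\cite{bss} for the spectral norm, and by Ghazanfari~\cite{ghazanfari} for unitarily invariant norms. The sign of the remainders for $H\geq 0$ is discussed by Franz, Hiai and Ricard~\cite{fhr}. Dragomir~\cite{dragomir} estimated the second order remainder in the spectral norm, given lower bounds on $A$ and $B$.

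For the principal square root $\varphi(A)=A^{1/2}$, Del Moral and Niclas~\cite{dmn} estimated the remainder $R_n(A,H)$ of the Taylor polynomial of any degree $n-1$. For positive definite $A$ and $A+H$, and with $a=\lambda_{\min}(A)$, their estimates read
\begin{equation}\label{dmn}
\begin{aligned}
\Vert \nabla^n\varphi(A)\cdot H\Vert&\leq K^{n-1}\,n!\,c_n\,a^{1/2-n}\,\Vert H\Vert^n,\\
\Vert R_n(A,H)\Vert&\leq K^{n-1}\,2n\,c_n\,a^{1/2-n}\,\Vert H\Vert^n,
\end{aligned}
\qquad c_n:=\left|\binom{1/2}{n}\right|.
\end{equation}
Here $K=1$ for the spectral norm $\Vert\cdot\Vert_2$, and $K=\sqrt r$ for the Frobenius norm $\Vert\cdot\Vert_F$ in dimension $r$.

Our aim is to replace bounds of the form ``constant times $\Vert H\Vert^n$'' by the exact worst case. We fix the matrix $H$ and the norm, and ask which base point $A\geq aI$ gives the largest remainder. The main result is that the answer is $A=aI$ whenever $aI+H\geq 0$, that is, whenever the remainder at $aI$ is defined.

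Throughout, $A$ and $H$ are real symmetric or complex Hermitian $(r\times r)$-matrices, $\leq$ is the Loewner order, and $\Vert\cdot\Vert$ is an arbitrary unitarily invariant norm. We call $H$ semidefinite if $H\geq 0$ or $H\leq 0$. The Ky Fan norm $\Vert X\Vert_{(\ell)}$ is the sum of the $\ell$ largest singular values of $X$. By Ky Fan's dominance theorem, an inequality $\Vert X\Vert\leq\Vert Y\Vert$ holds for all unitarily invariant norms as soon as it holds for all Ky Fan norms. For this fact, and for the min-max and interlacing principles used below, see chapters III and IV of~\cite{bhatia}.

Nothing is lost by treating a general continuous operator monotone function $f$ on $[0,\infty)$. By Loewner's theorem~\cite[chapter V]{bhatia},
\begin{equation}\label{loewner}
f(x)=f(0)+\gamma x+\int_{(0,\infty)}\left(\frac1t-\frac1{x+t}\right)\mu(dt)
\end{equation}
with $\gamma\geq 0$ and a positive measure $\mu$ that integrates $1/(t(1+t))$. The square root corresponds to $\gamma=0$ and $\mu(dt)=\pi^{-1}\sqrt t\,dt$. As in~\cite{dmn}, $\nabla^kf(A)\cdot H$ denotes the $k$-th Fr\'echet derivative evaluated at $(H,\ldots,H)$. For $n\geq 1$, $A>0$ and $A+H\geq 0$ we put
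$$
R_n(A,H):=f(A+H)-f(A)-\sum_{1\leq k<n}\frac1{k!}\,\nabla^kf(A)\cdot H.
$$
The modulus of the scalar remainder is denoted by
$$
\rho_n(a,h):=\Big|f(a+h)-\sum_{0\leq k<n}\frac{f^{(k)}(a)}{k!}\,h^k\Big|\qquad (a>0,\ a+h\geq 0).
$$
When $A$ and $H$ commute, $|R_n(A,H)|=\rho_n(A,H)$.

\begin{theo}\label{main}
Let $f$ be as in \eqref{loewner}, and let $n\geq 1$, $a>0$ and $A\geq aI$.
\begin{enumerate}
\item[(i)] If $H\geq -aI$, then for every unitarily invariant norm
\begin{equation}\label{main-i}
\Vert R_n(A,H)\Vert\leq \Vert R_n(aI,H)\Vert=\Vert\rho_n(a,H)\Vert.
\end{equation}
\item[(ii)] Suppose instead that $A+H\geq bI$ for some $b\geq 0$. Put $a_\star(h):=\max(a,b-h)$ and $A_\star:=a_\star(H)$. Then for every unitarily invariant norm
\begin{equation}\label{main-ii}
\Vert R_n(A,H)\Vert\leq \kappa\,\Vert R_n(A_\star,H)\Vert,
\end{equation}
where $\kappa=1$ if $n$ is odd or $H$ is semidefinite, and $\kappa=2$ otherwise.
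\end{enumerate}
For even orders, the threshold $-a$ in (i) is exact in the following sense.
\begin{enumerate}
\item[(iii)] Let $f=\varphi$ and $b=0$. For every even $n$ and every $k>a$ there are $(2\times2)$-matrices with $A\geq aI$, $A+H\geq 0$ and $\lambda_{\min}(H)=-k$ such that $\Vert R_n(A,H)\Vert_2>\Vert R_n(A_\star,H)\Vert_2$.
\end{enumerate}
\end{theo}

The second theorem uses all the eigenvalues of the base point. We write $f[a,\ldots,a,b]$ for the divided difference of order $n$, in which $a$ is repeated $n$ times.

\begin{theo}\label{orbit}
Let $f$ be as in \eqref{loewner}, and let $n\geq 1$, $A>0$ and $B=A+H\geq 0$. Let $a_1\leq\cdots\leq a_r$ and $b_1\leq\cdots\leq b_r$ be the eigenvalues of $A$ and $B$, and let $\eta_1\geq\cdots\geq\eta_r$ be the singular values of $H$. The following estimates hold for every unitarily invariant norm.
\begin{enumerate}
\item[(i)] Without further assumptions,
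$$
\Vert\nabla^nf(A)\cdot H\Vert\leq\big\Vert\diag\big(f^{(n)}(a_j)\,\eta_j^n\big)\big\Vert,\qquad
\Vert R_n(A,H)\Vert\leq\big\Vert\diag\big(f[a_j,\ldots,a_j,b_j]\,\eta_j^n\big)\big\Vert.
$$
\item[(ii)] For semidefinite increments,
\begin{align}
\Vert R_n(A,H)\Vert&\leq\big\Vert\diag\big(\rho_n(a_j,\eta_j)\big)\big\Vert&&\text{if } H\geq 0,\label{orb1}\\
\Vert R_n(A,H)\Vert&\leq\big\Vert\diag\big(\rho_n(a_j,-\eta_j)\big)\big\Vert&&\text{if } -a_1I\leq H\leq 0,\label{orb2}\\
\Vert R_n(A,H)\Vert&\leq\big\Vert\diag\big(\rho_n(b_j+\eta_j,-\eta_j)\big)\big\Vert&&\text{if } H\leq 0.\label{orb3}
\end{align}
\end{enumerate}
\end{theo}

Before turning to the proofs, we discuss the sharpness of these results and their relation to earlier work.

Inequality \eqref{main-i} is an equality at $A=aI$, for each $H$, each order and each norm. Hence, for $H\geq-aI$, no estimate in terms of $a$ and $H$ alone can be better. Likewise $A_\star\geq aI$ and $A_\star+H\geq bI$, so \eqref{main-ii} gives the exact maximum under these two constraints when $\kappa=1$. When $\kappa=2$ and (i) does not apply, we determine the maximum only up to a factor two, and (iii) shows that it need not be attained at $A_\star$.

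Equality holds in \eqref{orb1} and \eqref{orb2} for $A=\diag(a_j)$ and $H=\pm\diag(\eta_j)$. Their right-hand sides are therefore the maxima of $\Vert R_n(A,UHU^*)\Vert$ over unitary $U$. In the same way, \eqref{orb3} is the maximum when the spectra of $B$ and $H$ are prescribed. We do not solve these orbit problems for indefinite $H$.

For the square root, the substitution $v=a/(a+t)$ in formula \eqref{scalar} below gives
$$
\rho_n(a,h)=c_n\,a^{1/2-n}\,|h|^n\,\omega_n(h/a),\qquad
\omega_n(x):=\frac1{\pi c_n}\int_0^1\frac{v^{n-3/2}(1-v)^{1/2}}{1+xv}\,dv.
$$
The function $\omega_n$ decreases on $[-1,\infty)$, with $\omega_n(-1)=2n$, $\omega_n(-1/2)\leq 2$, $\omega_n(0)=1$ and limit $0$ at infinity. Thus \eqref{main-i} becomes
$$
\Vert R_n(A,H)\Vert\leq c_n\,a^{1/2-n}\,\Vert H^n\,\omega_n(H/a)\Vert\qquad (A\geq aI,\ H\geq-aI).
$$
The factor $2n$ in \eqref{dmn} is the value of $\omega_n$ at the endpoint $-1$. It cannot be lowered as a uniform constant, but each eigenvalue of $H$ now carries its own optimal weight. Under the exact hypotheses of~\cite{dmn}, theorem~\ref{orbit}(i) implies
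$$
\Vert\nabla^n\varphi(A)\cdot H\Vert\leq n!\,c_n\,a^{1/2-n}\,\Vert H^n\Vert,\qquad
\Vert R_n(A,H)\Vert\leq 2n\,c_n\,a^{1/2-n}\,\Vert H^n\Vert.
$$
In particular, the factor $r^{(n-1)/2}$ in the Frobenius case of \eqref{dmn} can always be removed. Applying theorem~\ref{main} to $f(\cdot+\epsilon)$ and $A-\epsilon I$ shows that \eqref{main-i} also holds for $\log x$ and $-x^{-1/2}$, provided $H>-aI$.

For $n=1$ and $b=a$, the right-hand side of \eqref{main-ii} is $\Vert f(aI+|H|)-f(a)I\Vert$, and we recover \eqref{ando} as $a\to0$. Our proof of \eqref{main-ii} carries Ando's argument, as presented in~\cite{ricard}, to higher orders: one bounds the eigenvalues for each resolvent, treats the two signs separately, and integrates. Theorem~\ref{orbit}(i) is a routine application of Horn's product inequality, in the spirit of~\cite{bss,dragomir,ghazanfari}. To our knowledge, theorem~\ref{main} for $n\geq2$ and theorem~\ref{orbit}(ii) are new.

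The main difficulty is \eqref{main-i} for even $n$ and indefinite $H$. Positive and negative eigenvalues of $H$ then contribute to the remainder with the same sign, and which of them dominates depends on the parameter $t$ in \eqref{loewner}. Integrating the best norm bound for each $t$ is therefore too crude. We instead couple small and large values of $t$ so that the excess terms cancel.

\section{Proof of theorem~\ref{main}}

We prove (ii) first, then (i), then (iii).

\paragraph{Resolvent formulae.}
Put $B=A+H$, $A_t=A+tI$ and $B_t=B+tI$ for $t>0$. Let $\gamma_1=\gamma$ and $\gamma_n=0$ for $n\geq2$. Differentiating \eqref{loewner} under the integral sign gives, for $k\geq 1$,
\begin{equation}\label{deriv}
\frac{(-1)^{k-1}}{k!}\,\nabla^kf(A)\cdot H=\gamma_kH+\int (A_t^{-1}H)^kA_t^{-1}\,\mu(dt).
\end{equation}
Since $B_t^{-1}=\sum_{0\leq k<n}(-A_t^{-1}H)^kA_t^{-1}+(-A_t^{-1}H)^nB_t^{-1}$, it follows that
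\begin{equation}\label{rem}
(-1)^{n-1}R_n(A,H)=\gamma_nH+\int F_t\,\mu(dt),\qquad F_t:=(A_t^{-1}H)^nB_t^{-1}.
\end{equation}
All these integrands are $O(1/(t(1+t)))$, even when $B$ is singular. In dimension one,
\begin{equation}\label{scalar}
\rho_n(a,h)=\gamma_n|h|+\int\rho_{n,t}(a,h)\,\mu(dt),\qquad \rho_{n,t}(a,h):=\frac{|h|^n}{(a+t)^n(a+h+t)}.
\end{equation}

Let $h_1\geq\cdots\geq h_r$ be the eigenvalues of $H$. Fix $t>0$, and let $x_1\geq\cdots\geq x_r>-1$ be the eigenvalues of $X=A_t^{-1/2}HA_t^{-1/2}$. By Sylvester's law of inertia, $x_j$ and $h_j$ have the same sign. Applying $A_t^{-1/2}$ to an orthonormal eigenbasis of $X$, we obtain vectors $u_j$ with $u_i^*A_tu_j=\delta_{ij}$ and $u_i^*Hu_j=x_j\delta_{ij}$. With $g(x):=x^n/(1+x)$ we have $F_t=A_t^{-1/2}g(X)A_t^{-1/2}$. Hence
\begin{equation}\label{diagonal}
A_t^{-1}=\sum_ju_ju_j^*,\qquad (\lambda A_t+H)^{-1}=\sum_j\frac{u_ju_j^*}{\lambda+x_j},\qquad F_t=\sum_jg(x_j)\,u_ju_j^*,
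\end{equation}
where the middle formula holds for $\lambda>-x_r$.

\paragraph{Proof of (ii).}
The function $\chi(h):=h/(a_\star(h)+t)$ is increasing on $\mathbb R$ and larger than $-1$. We claim that
\begin{equation}\label{between}
x_j\ \text{ lies between }\ 0\ \text{ and }\ \chi(h_j)\qquad(1\leq j\leq r).
\end{equation}
If $u$ is a unit vector and $h=u^*Hu$, the assumptions give $u^*Au\geq a_\star(h)$. So the quotient $u^*Hu/u^*A_tu$ lies between $0$ and $\chi(h)$. Suppose that $h_j>0$. On the span of $u_1,\ldots,u_j$ the quotient is at least $x_j>0$, and by the min-max principle this span contains a unit vector with $h\leq h_j$. Thus $x_j\leq\chi(h)\leq\chi(h_j)$. If $h_j<0$, the span of $u_j,\ldots,u_r$ contains a unit vector with $h\geq h_j$, and in the same way $x_j\geq\chi(h)\geq\chi(h_j)$. If $h_j=0$, then $x_j=0$. This proves \eqref{between}.

Write $F_t=F_t^++(-1)^nF_t^-$, with
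$$
F_t^\pm:=\sum_{\pm h_j>0}|g(x_j)|\,u_ju_j^*=\sum_{\pm h_j>0}|x_j|^n\,\frac{u_ju_j^*}{1+x_j}\geq0.
$$
Each of the two sums has the form $W\Delta W^*$, where $\Delta$ is diagonal with nonzero entries $|g(x_j)|$, respectively $|x_j|^n$. By \eqref{diagonal}, $WW^*=A_t^{-1}\leq(a+t)^{-1}I$ in the first case, and $WW^*=B_t^{-1}\leq(b+t)^{-1}I$ in the second. The ordered eigenvalues of $W\Delta W^*$ are at most $\Vert W\Vert_2^2$ times those of $\Delta$. Moreover, $|g(x)|$ and $|x|^n$ increase with $|x|$ on each side of $0$. Therefore, for $h_j>0$, the $j$-th largest eigenvalue of $F_t^+$ is at most
$$
\min\left(\frac{|g(\chi(h_j))|}{a+t},\ \frac{|\chi(h_j)|^n}{b+t}\right)\leq\rho_{n,t}(a_\star(h_j),h_j).
$$
Indeed, the first entry of the minimum equals the right-hand side when $a_\star(h_j)=a$, and the second does when $a_\star(h_j)=b-h_j$. For $h_j<0$, the same bound holds for the $(r+1-j)$-th largest eigenvalue of $F_t^-$. All other eigenvalues of $F_t^\pm$ vanish.

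Let $H_\pm$ be the positive and negative parts of $H$, and put
$$
R^\pm:=\gamma_nH_\pm+\int F_t^\pm\,\mu(dt),\qquad Q^\pm:=\rho_n(A_\star,H)\,1_{(0,\infty)}(\pm H).
$$
The triangle inequality and \eqref{scalar} give $\Vert R^\pm\Vert_{(\ell)}\leq\Vert Q^\pm\Vert_{(\ell)}$ for all $\ell$. The matrices $Q^\pm\geq 0$ have orthogonal ranges, and
$$
(-1)^{n-1}R_n(A,H)=R^++(-1)^nR^-,\qquad |R_n(A_\star,H)|=Q^++Q^-.
$$
This proves \eqref{main-ii} with $\kappa=2$. If $H$ is semidefinite, one of $R^\pm$ vanishes and we may take $\kappa=1$. If $n$ is odd, there are orthogonal projections $E_1,E_2$, of ranks $\ell_1+\ell_2=\ell$, such that
$$
\Vert R^+-R^-\Vert_{(\ell)}=\tr\big[(E_1-E_2)(R^+-R^-)\big].
$$
Since $R^\pm\geq0$, this is at most $\Vert R^+\Vert_{(\ell_1)}+\Vert R^-\Vert_{(\ell_2)}\leq\Vert Q^++Q^-\Vert_{(\ell)}$. This completes the proof of (ii).

\paragraph{Proof of (i).}
If $H\geq-aI$, then (ii) applies with $b=0$ and $A_\star=aI$. So only even $n$ remains. We may suppose that $\mu\neq0$ and, by continuity, that $H\geq-\beta_0I$ with $0<\beta_0<a$.

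From now on $s=a+t$, and $\nu$ is the image of $\mu$ under $t\mapsto s$. We write
$$
M:=-R_n(A,H)=\int F_t\,\mu(dt)\geq0,\qquad \rho(z):=\rho_n(a,z)=\int\frac{z^n}{s^n(s+z)}\,\nu(ds).
$$
It suffices to show that, for every orthogonal projection $E$ of rank $\ell$ and every $\tau>0$,
\begin{equation}\label{goal}
\tr(EM)\leq\ell\tau+\sum_j(\rho(h_j)-\tau)_+.
\end{equation}
Indeed, the supremum of the left-hand side over $E$ is $\Vert M\Vert_{(\ell)}$, and the infimum of the right-hand side over $\tau$ is $\Vert\rho(H)\Vert_{(\ell)}$.

\medskip\noindent\emph{Step 1: two nodes.}
The continuous function $\rho$ vanishes at $0$, is strictly decreasing on $(-a,0]$, and is strictly increasing and unbounded on $[0,\infty)$. Define $\alpha>0$ by $\rho(\alpha)=\tau$. Let $\beta$ be the largest number in $(0,\beta_0]$ with $\rho(-\beta)\leq\tau$, and put $\Lambda:=\tau/\rho(-\beta)\geq1$. If $\Lambda>1$, then $\beta=\beta_0$ and $H$ has no eigenvalue below $-\beta$. For $z>-a$ and $s>a$, set
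$$
\Theta(z):=\begin{cases}z^n&\text{if }z\geq0,\\ \Lambda z^n&\text{if }z<0,\end{cases}
\qquad G_s(z):=\frac{\Theta(z)}{s^n(s+z)}.
$$
With $J:=\{j:\ h_j\notin[-\beta,\alpha]\}$ we then have
\begin{equation}\label{nodes}
\int G_s(\alpha)\,\nu(ds)=\int G_s(-\beta)\,\nu(ds)=\tau,\qquad \int G_s(h_j)\,\nu(ds)=\rho(h_j)\quad(j\in J).
\end{equation}
The functions $\Theta$ and $\sqrt\Theta$ are convex, since $n\geq2$. So is $G_s$, because $v^2/w$ is jointly convex, and nondecreasing in $v$, for $v\geq0$ and $w>0$.

\medskip\noindent\emph{Step 2: a coupling.}
The function $\delta(s):=G_s(-\beta)-G_s(\alpha)$ has $\nu$-integral zero. It has the sign of
$$
\frac{s+\alpha}{s-\beta}-\frac{\Theta(\alpha)}{\Theta(-\beta)},
$$
and the first fraction decreases strictly to $1$ as $s\to\infty$. Since $\delta(s)\leq0$ for some $s$, we get
\begin{equation}\label{theta}
\Theta(\alpha)>\Theta(-\beta).
\end{equation}
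Consequently the set $\{\delta\geq0\}$ is bounded, and it lies to the left of the set $\{\delta<0\}$.

Define a measure $\Pi(ds,d\sigma)$ with first marginal $\nu$ by the following rule.
\begin{enumerate}
\item[(a)] If $\delta(s)\geq0$, take $\sigma=s$.
\item[(b)] If $\delta(s)<0$, draw $\sigma$ from the probability measure proportional to $\delta(\sigma)_+\,\nu(d\sigma)$.
\end{enumerate}
In case (b) we have $a<\sigma<s$. If $\int\delta_+\,d\nu=0$, then $\delta=0$ almost everywhere and (b) is not needed. The variable $\sigma$ is bounded. Since $\int\delta_+\,d\nu=\int\delta_-\,d\nu$, the contributions of (a) and (b) cancel in the following integral:
\begin{equation}\label{cancel}
\int\delta(s)\,\phi(\sigma)\,\Pi(ds,d\sigma)=0\qquad\text{for every continuous $\phi$ on $[a,\infty)$.}
\end{equation}

\medskip\noindent\emph{Step 3: interpolation.}
For a pair $(s,\sigma)$ of type (a) or (b), consider
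$$
L_{s,\sigma}(z):=G_s(\alpha)+\delta(s)\,\frac{(\sigma-\beta)(\alpha-z)}{(\alpha+\beta)(\sigma+z)}
=p(s,\sigma)+\frac{\delta(s)\,q(\sigma)}{\sigma+z},
$$
where
$$
p(s,\sigma):=G_s(\alpha)-\delta(s)\,\frac{\sigma-\beta}{\alpha+\beta},\qquad
q(\sigma):=\frac{(\sigma+\alpha)(\sigma-\beta)}{\alpha+\beta}>0.
$$
By \eqref{nodes} and \eqref{cancel},
\begin{equation}\label{average}
\int p\,d\Pi=\tau\qquad\text{and}\qquad\int L_{s,\sigma}(z)\,\Pi(ds,d\sigma)=\tau\quad(z>-a).
\end{equation}
We always have $p(s,\sigma)>0$. This is clear in case (b). In case (a) it follows from \eqref{theta}, because
$$
p(s,s)=\frac{\Theta(\alpha)-\Theta(-\beta)}{s^n(\alpha+\beta)}.
$$

The error $e_{s,\sigma}:=G_s-L_{s,\sigma}$ vanishes at $-\beta$ and at $\alpha$. In case (b) it is a convex function of $z$, since $G_s$ is convex and $\delta(s)<0$. In case (a) the function $\Phi(z):=(s+z)\,e_{s,s}(z)$ is convex, since it differs from $s^{-n}\Theta$ by an affine function. Hence $e_{s,s}(z)=\zeta\,\Phi(\zeta^{-1}-s)$ is a convex function of the monotone variable $\zeta=1/(s+z)$.

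In both cases, $e_{s,\sigma}$ is therefore nonpositive on $[-\beta,\alpha]$. Outside this interval it is nonnegative, and it does not decrease as $z$ moves away from the interval. It follows that, for every $z$ between $0$ and $h_j$,
\begin{equation}\label{excess}
e_{s,\sigma}(z)_+\leq e_{s,\sigma}(h_j)\,1_{J}(j).
\end{equation}

\medskip\noindent\emph{Step 4: the matrix estimate.}
Put $D:=A-aI\geq0$, so that $A_t=sI+D$. Set $z_j:=sx_j$ and $\theta_j:=s\,u_j^*Eu_j$. By \eqref{between}, $z_j$ lies between $0$ and $h_j$. Since $s\sum_ju_ju_j^*=sA_t^{-1}\leq I$, we have
\begin{equation}\label{weights}
0\leq\theta_j\leq1,\qquad\sum_j\theta_j\leq\ell.
\end{equation}
The middle formula of \eqref{diagonal}, with $\lambda=\sigma/s$, gives
$$
\sum_j\frac{\theta_j}{\sigma+z_j}=\tr\Big[E\Big(\sigma I+H+\frac\sigma sD\Big)^{-1}\Big]\geq\tr\big[E(\sigma I+H+D)^{-1}\big]=:N(\sigma).
$$
Here we used $\sigma I+H>0$ and $\sigma\leq s$. In case (a) this is an equality, and in case (b) we have $\delta(s)<0$. So in both cases
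\begin{equation}\label{resolvent}
\delta(s)\sum_j\frac{\theta_j}{\sigma+z_j}\leq\delta(s)\,N(\sigma).
\end{equation}
Using $\Lambda\geq1$ and $p>0$, together with \eqref{excess}, \eqref{weights} and \eqref{resolvent}, we obtain
\begin{align*}
\tr(EF_t)&=\sum_j\frac{z_j^n}{s^n(s+z_j)}\,\theta_j\leq\sum_j\big(L_{s,\sigma}(z_j)+e_{s,\sigma}(z_j)\big)\,\theta_j\\
&\leq\ell\,p(s,\sigma)+\delta(s)\,q(\sigma)N(\sigma)+\sum_{j\in J}\big(G_s(h_j)-L_{s,\sigma}(h_j)\big).
\end{align*}
Now integrate with respect to $\Pi$. The middle term disappears by \eqref{cancel}. By \eqref{nodes} and \eqref{average}, what remains is
$$
\tr(EM)\leq\ell\tau+\sum_{j\in J}(\rho(h_j)-\tau).
$$
This proves \eqref{goal}, and hence (i).

\paragraph{Proof of (iii).}
Let $\tau:=\rho_n(k,-k)$, choose $h>0$ with $\rho_n(a,h)=\tau$, and take $H=\diag(h,-k)$. Then $A_\star=\diag(a,k)$ and $R_n(A_\star,H)=-\tau I$. We split this double eigenvalue by an admissible perturbation of $A_\star$. Let
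$$
A(\epsilon):=\begin{pmatrix}a+d_1&\epsilon\\ \epsilon&k+d_2\end{pmatrix},\qquad
d_1:=\frac{\epsilon^2}{k-a},\qquad d_2:=\frac{\epsilon^2}{a+h+d_1}.
$$
Then $A(\epsilon)\geq aI$, and $B(\epsilon):=A(\epsilon)+H$ is positive semidefinite of rank one. Thus $\varphi(B(\epsilon))=B(\epsilon)/\sqrt{\tr B(\epsilon)}$, and $R_n(A(\epsilon),H)$ is smooth in $\epsilon$. Conjugation by $\diag(1,-1)$ shows that its diagonal entries are even in $\epsilon$. If $m$ is the derivative of its off-diagonal entry at $\epsilon=0$, we get
$$
\Vert R_n(A(\epsilon),H)\Vert_2=\tau+|m\epsilon|+O(\epsilon^2).
$$

It remains to check that $m\neq0$. Put
$$
x=\frac h{a+t},\qquad y=-\frac k{k+t},\qquad w=\frac1{(a+t)(k+t)}.
$$
At $\epsilon=0$, the off-diagonal entry of $(A(\epsilon)_t^{-1}H)^iA(\epsilon)_t^{-1}$ has derivative $-w\,(x^{i+1}-y^{i+1})/(x-y)$. The off-diagonal entry of $\varphi(B(\epsilon))$ has derivative
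$$
\frac1{\sqrt{a+h}}=\int\frac{w}{(1+x)(1+y)}\,\mu(dt).
$$
By \eqref{loewner} and \eqref{deriv}, and because $n$ is even,
\begin{align*}
m&=\int w\left[\frac1{(1+x)(1+y)}-\sum_{0\leq i<n}(-1)^i\,\frac{x^{i+1}-y^{i+1}}{x-y}\right]\mu(dt)\\
&=\int w\,\frac{x\,g(x)-y\,g(y)}{x-y}\,\mu(dt).
\end{align*}
The last integrand is positive, since $x>0>y>-1$. So $m>0$, and $A=A(\epsilon)$ has the required properties for small $\epsilon\neq0$.\qed

\section{Proof of theorem~\ref{orbit}}

Horn's product inequality~\cite[chapters III and IV]{bhatia} states that
$$
\Vert X_1\cdots X_m\Vert_{(\ell)}\leq\sum_{j\leq\ell}\ \prod_{i\leq m}s_j(X_i),
$$
where $s_j(X)$ is the $j$-th largest singular value of $X$. Applied to \eqref{rem}, it gives
$$
\Vert R_n(A,H)\Vert_{(\ell)}\leq\sum_{j\leq\ell}\eta_j^n\left(\gamma_n+\int\frac{\mu(dt)}{(a_j+t)^n(b_j+t)}\right)
=\sum_{j\leq\ell}\eta_j^n\,\big|f[a_j,\ldots,a_j,b_j]\big|.
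$$
The estimate of the derivative follows from \eqref{deriv} in the same way. This proves (i).

For (ii) we first establish an auxiliary inequality. Let $P>0$ have eigenvalues $p_1\leq\cdots\leq p_r$, and let $Q>0$ have eigenvalues $q_1\geq\cdots\geq q_r$. Let $0\leq v_0<p_1/q_1$, and let $\psi$ be a convex $C^2$ function on $(v_0,\infty)$ that tends to $0$ at infinity. We claim that
\begin{equation}\label{perspective}
\big\Vert P^{-1/2}\,\psi\big(P^{1/2}Q^{-1}P^{1/2}\big)\,P^{-1/2}\big\Vert_{(\ell)}\leq\sum_{j\leq\ell}\frac{\psi(p_j/q_j)}{p_j}.
\end{equation}
The matrix on the left is an operator perspective. For operator convex functions, traces of perspectives are Matsumoto's maximal divergences~\cite{matsumoto}, and their extrema over unitary orbits are studied in~\cite{nguyen}. Here we need all Ky Fan norms, and functions that are merely convex. The rank one decomposition below is the one behind Matsumoto's reverse tests.

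The eigenvalues $v_i$ of $P^{1/2}Q^{-1}P^{1/2}$ are at least $p_1/q_1$, and
$$
\psi(v)=\int_{v_0}^\infty(\lambda-v)_+\,\psi''(\lambda)\,d\lambda\qquad(v>v_0).
$$
The left-hand side of \eqref{perspective} is sublinear in $\psi$ and the right-hand side is linear. It is therefore enough to treat $\psi(v)=(\lambda-v)_+$.

Choose a basis with $u_i^*Pu_j=\delta_{ij}$ and $u_i^*Qu_j=\delta_{ij}/v_i$. The matrix in \eqref{perspective} is then $Z=\sum_{v_i<\lambda}(\lambda-v_i)\,u_iu_i^*\geq0$. Let $V$ be the span of the vectors in this sum, let $d=\dim V$, and let $P_V$ and $Q_V$ be the compressions of $P$ and $Q$ to $V$. These vectors $u_i$ form a $P_V$-orthonormal basis of $V$, and the vectors $\sqrt{v_i}\,u_i$ form a $Q_V$-orthonormal basis. Hence
$$
Z=\big(\lambda P_V^{-1}-Q_V^{-1}\big)\oplus0\qquad\text{on }V\oplus V^\perp.
$$
By Cauchy's interlacing theorem, the $j$-th largest eigenvalues of $P_V^{-1}$ and of $-Q_V^{-1}$ are at most $1/p_j$ and $-1/q_j$ respectively. The sum of a given number of largest eigenvalues is subadditive on Hermitian matrices, so
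$$
\Vert Z\Vert_{(\ell)}\leq\sum_{j\leq\min(\ell,d)}\left(\frac\lambda{p_j}-\frac1{q_j}\right)\leq\sum_{j\leq\ell}\frac{(\lambda-p_j/q_j)_+}{p_j}.
$$
This proves \eqref{perspective}.

In each of the three cases of (ii) we may assume, by continuity, that $H$ is invertible. Take $Q=|H|$. Up to sign, $F_t$ is then the matrix in \eqref{perspective}, with
$$
\begin{array}{llll}
P=A_t,&\psi(v)=v^{1-n}/(v+1),&v_0=0&\quad\text{for \eqref{orb1}},\\[3pt]
P=A_t,&\psi(v)=v^{1-n}/(v-1),&v_0=1&\quad\text{for \eqref{orb2}},\\[3pt]
P=B_t,&\psi(v)=(v+1)^{-n},&v_0=0&\quad\text{for \eqref{orb3}}.
\end{array}
$$
These functions tend to $0$ at infinity. They are products of log-convex functions, hence convex. In the second line, $p_1/q_1=(a_1+t)/\eta_1>1$, as required. The numbers $\psi(p_j/q_j)/p_j$ are respectively
$$
\rho_{n,t}(a_j,\eta_j),\qquad\rho_{n,t}(a_j,-\eta_j),\qquad\rho_{n,t}(b_j+\eta_j,-\eta_j).
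$$
We integrate \eqref{perspective} with respect to $\mu$ and add $\gamma_n\Vert H\Vert_{(\ell)}=\gamma_n\sum_{j\leq\ell}\eta_j$. By \eqref{rem} and \eqref{scalar}, this gives \eqref{orb1}, \eqref{orb2} and \eqref{orb3} for all Ky Fan norms, and therefore for all unitarily invariant norms.\qed

\end{document}
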